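# An Exact Semidefinite Formulation for Training Deep ReLU Networks, and Its Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakhya, Birdal and Yurtsever expressed the training of wide two-layer ReLU networks as a completely positive program. They relaxed it to a semidefinite program (SDP) and measured the gap experimentally. We show that depth closes the gap between SDPs and ReLU networks. We keep their objective, allow unpenalized biases, and insert further layers of spectral norm at most one. For every dataset of $n$ points, the resulting problem is within a factor $1+\varepsilon$ of an explicit SDP once the depth is $\widetilde O(n/\varepsilon^2)$, and a deterministic rounding procedure finds the weights. These deep networks can therefore be trained to within $1+\varepsilon$ of the global optimum in polynomial time, with no assumption on the data. The exponent of $n$ is optimal even at unlimited width. For MaxMin activations the optimal exponent is $1/2$. Finally, the original relaxation, with biases, is always within a factor $2$ of the deep problem, although it can miss the two-layer problem by a factor $\Omega(n)$.

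## 1 Introduction

Convex formulations of neural network training aim at efficient algorithms with global guarantees. For ReLU networks, the known formulations are either exact or tractable, but not both. Those based on activation patterns have size exponential in the rank of the data (Pilanci & Ergen, 2020; Sahiner et al., 2021). The formulation of Prakhya et al. (2025) has polynomial size and is exact beyond a critical width, but it has an intractable complete positivity constraint. Its semidefinite relaxation is tractable, but comes with neither an approximation ratio nor a rounding guarantee.

This paper asks which networks such a relaxation really describes. The answer is deep networks. Complete positivity restricts what one ReLU layer can do to the Gram matrix of the data. Over many non-expansive layers, the only restriction that survives is that pairwise distances cannot grow. We determine how many layers this takes and construct them.

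Our contributions are as follows.

- **Global training in polynomial time.** We give an SDP for ReLU networks with weight decay on the outer layers and spectrally normalized inner layers. Every feasible point can be rounded, at the cost of a factor $1+\varepsilon$, to a network of depth $\widetilde O(n/\varepsilon^2)$ and width $\widetilde O(n)$. These bounds do not depend on the dimensions or on how close the data points are. To our knowledge, this is the first fully polynomial-time approximation scheme for regularized training of deep ReLU networks on arbitrary data.
- **The critical depth.** For every $\delta>0$, depth $n^{1-\delta}$ can leave a constant gap at every width. For the absolute value and MaxMin activations, we prove upper and lower bounds with exponent $1/2$.
- **Tightness of the two-layer relaxation.** With biases, the relaxation of Prakhya et al. is a $2$-approximation of the deep problem. Its gap for the two-layer problem can grow linearly in $n$.

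## 2 Background

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\odot$ for the entrywise product. The symbol $\le$ between matrices is entrywise. We assume $n\ge2$, and $C$ denotes a sufficiently large absolute constant.

**Definition 1 (Completely positive and doubly non-negative cones).** A matrix is *completely positive* if it equals $FF^\top$ for some $F\ge0$. It is *doubly non-negative* if it is positive semidefinite and entrywise non-negative.

**Definition 2 (Distance cone).** For a matrix $H$ with rows $h_1,\dots,h_n$, let $\mathsf D(H)_{ij}=\|h_i-h_j\|^2$. These matrices form a convex cone $\mathcal{EDM}$, since $\mathsf D([H\ \,F])=\mathsf D(H)+\mathsf D(F)$. We write $D\trianglerighteq D'$ if $D-D'\in\mathcal{EDM}$.

**Fact 1.** *$\mathsf D(H)\trianglerighteq\mathsf D(H')$ if and only if there are $W$ and $b$ with $\|W\|\le1$ and $h_i'=Wh_i+b$ for all $i$. If the columns of $H$ and $H'$ are centered, one can take $W^\top=H^\dagger H'$.*

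Indeed, if $\mathsf D(H)=\mathsf D([H'\ \,F])$, then the two configurations are congruent, and we compose the congruence with a projection. Conversely, take $F=H(I-W^\top W)^{1/2}$. In the centered case, $H^\dagger H'=H^\dagger HW^\top$ has norm at most one.

Thus $\trianglerighteq$ describes affine contractions, while the weaker order $\ge$ describes arbitrary contractions.

## 3 SDP Formulation for Training Deep ReLU Networks

**Definition 3 (Deep ReLU network).** A network with $L$ hidden layers is a map $\psi:\mathbb R^d\to\mathbb R^c$ given by
$$
h^1=\sigma(Ux+b_1),\qquad h^l=\sigma(W_lh^{l-1}+b_l)\quad(2\le l\le L),\qquad \psi(x)=Vh^L+b,
$$
where $\sigma(t)=t_+=\max(t,0)$ unless stated otherwise.

Given data $X\in\mathbb R^{n\times d}$ with rows $x_i$, labels $Y\in\mathbb R^{n\times c}$ with rows $y_i$, and $\gamma>0$, the training problem is
$$
P_L=\inf\ \|\psi(X)-Y\|_F^2+\frac\gamma2\big(\|U\|_F^2+\|V\|_F^2\big)\quad\text{s.t.}\quad\|W_l\|\le1\ \ (2\le l\le L).
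\tag{Deep-Train}
$$
The infimum ranges over all widths. The constraint is that of spectral normalization (Miyato et al., 2018). For $L=1$, this is the wide two-layer problem of Prakhya et al. with unpenalized biases.

Our convex formulation has variables $M\in\mathbb R^{d\times d}$, $G\in\mathbb R^{n\times n}$, $Z\in\mathbb R^{n\times c}$, $N\in\mathbb R^{c\times c}$ and $b\in\mathbb R^c$:
$$
\begin{aligned}
P_{\rm sdp}=\inf\ \ &\|Z+\mathbf 1b^\top-Y\|_F^2+\frac\gamma2\big(\operatorname{tr}M+\operatorname{tr}N\big)\\
\text{s.t.}\ \ &G_{ii}+G_{jj}-2G_{ij}\le(x_i-x_j)^\top M(x_i-x_j)\quad\text{for all }i,j,\\
&M\succeq0,\qquad\begin{bmatrix}G&Z\\Z^\top&N\end{bmatrix}\succeq0 .
\end{aligned}
\tag{Sdp-Deep}
$$

**Theorem 1 (SDP formulation and rounding).** *Let $0<\varepsilon\le1$ and $L_0=\lceil C\varepsilon^{-2}n\log^9n\rceil$. For all $X,Y,\gamma$:*

*(a) $P_{\rm sdp}\le P_L$ for every $L$, and $P_L\le(1+\varepsilon)P_{\rm sdp}$ for every $L\ge L_0$.*

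*(b) Given rational input, a deterministic algorithm outputs a feasible network with rational weights, $L_0$ hidden layers of width at most $Cn\log^3n$, and objective at most $(1+\varepsilon)P_{\rm sdp}$. It runs in time polynomial in the input length and $1/\varepsilon$.*

The output is within $1+\varepsilon$ of the best network of *any* depth and width. The rounding rests on the following interpolation theorem.

**Theorem 2 (Nearly lossless interpolation).** *Let $z_1,\dots,z_n$ and $h_1,\dots,h_n$ be points of Euclidean spaces with $\|h_i-h_j\|\le\|z_i-z_j\|$ for all $i,j$. Let $0<\varepsilon\le1$ and $L\ge C\varepsilon^{-2}n\log^9n$. Then some network with $L$ hidden layers of width at most $Cn\log^3n$, all of whose weight matrices have spectral norm at most one, maps $\sqrt{1+\varepsilon}\,z_i$ to $h_i$ for every $i$. For $\sigma=|\cdot|$, it suffices that $L\ge C\varepsilon^{-1}\sqrt n\log^5n$.*

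*Proof sketch.* Let $D$ and $D'$ be the distance matrices of the $z_i$ and the $h_i$. The deficit $\Delta=D-D'$ is non-negative with zero diagonal. So is the off-diagonal block of the completely positive matrix that Prakhya et al. form from the positive and negative parts of the pre-activations.

We complete $\Delta$ to such a matrix by finding $A,B\ge0$ with $\Delta=BA^\top$. A layer with pre-activations proportional to $A-B/s$ then removes a fraction $1/s^2$ of $\Delta$. We repeat this $s^2$ times. The only overhead is a supply of the features $A$ and $B$, of size $(\mathsf D(A)+\mathsf D(B))/(4s)$.

Two difficulties remain. First, the obvious factorization $B=I$ makes this overhead unbounded relative to $D$ when points are close. A multiscale factorization gives $\mathsf D(A)+\mathsf D(B)\le\widetilde O(\sqrt n)\,D$ for all data. Second, the features $A$ and $B$ must themselves be computed. This is another instance of the same problem, but its cost is discounted by a factor $\widetilde O(\sqrt n)/s$. A recursion with $O(\log n)$ rounds therefore reduces it to a crude one-layer construction. Appendices A and B give the full proofs. ∎

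**Remark 1.** The construction behind Theorem 1(a) preserves the predictions exactly, so part (a) holds for any non-negative convex loss. It also holds with $\|U\|^2+\|V\|^2$ as the regularizer, if the traces are replaced by largest eigenvalues. Up to rescaling, this penalizes the product of all spectral norms.

**Remark 2.** The inner layers can be taken orthogonal, as in Parseval networks (Cisse et al., 2017). An $m\times m$ contraction is a corner of a $2m\times2m$ orthogonal matrix, and negative biases switch off the added neurons on the data.

### 3.1 The Critical Depth

**Definition 4 (Critical depth).** $L^*(n,\varepsilon)$ is the least $L$ such that $P_L\le(1+\varepsilon)P_{\rm sdp}$ for every dataset of $n$ points and every $\gamma>0$.

**Theorem 3 (Lower bound).** *For every $0<\delta<1/2$ there is $\varepsilon>0$ with the following property. For all large $n$, there are $X,Y\in\{\pm1\}^{n\times d}$ with $d=O_\delta(\log n)$ such that*
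$$
P_L>(1+\varepsilon)P_{\rm sdp}\qquad\text{for all }0<\gamma\le1\text{ and }L\le n^{1-\delta}.
$$
*For $\sigma=|\cdot|$, the same holds for $L\le n^{1/2-\delta}$.*

The inputs and labels are independent and uniformly random. In Appendix C we build a quadratic form that is larger on the labels than on the inputs, and that one ReLU layer can increase only by a factor of about $1+1/n$.

The MaxMin activation (Anil et al., 2019) becomes $(s,t)\mapsto(s,|t|)$ after an orthogonal change of coordinates. With free biases, it therefore has the same values $P_L$ as $|\cdot|$. Together, the upper and lower bounds give
$$
\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac{\log L^*(n,\varepsilon)}{\log n}=\begin{cases}1&\text{for ReLU,}\\ 1/2&\text{for }|\cdot|\text{ and MaxMin,}\end{cases}
$$
and the same holds with $\limsup$.

The width in Theorem 1 is also optimal up to logarithms. For $X=Y=I_n$ we have $P_{\rm sdp}\le\gamma n$, while a last hidden layer with fewer than $n-1$ neurons forces a loss of at least $1$.

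## 4 Tightness of the SDP Relaxation for Two-Layer Networks

A feasible point of the doubly non-negative relaxation (Sdp-Nn) of Prakhya et al. is the Gram matrix of vectors $\alpha_i,\beta_i$ $(i\le n)$, the columns of a matrix $U$, and the rows of a matrix $V$. With biases added, the constraints are
$$
\alpha_i-\beta_i=Ux_i+b_1,\qquad\langle\alpha_i,\beta_i\rangle=0,\qquad\langle\alpha_i,\alpha_j\rangle,\ \langle\alpha_i,\beta_j\rangle,\ \langle\beta_i,\beta_j\rangle\ge0 .
$$
The predictions are $V\alpha_i+b$, and the objective is that of (Deep-Train). Their original program is the case $b_1=0$, $b=0$. Let $P_{\rm dnn}$ be the value with free biases, so that $P_{\rm dnn}\le P_1$.

**Theorem 4.** *(a) For all data, $P_{\rm sdp}\le P_{\rm dnn}\le2P_{\rm sdp}$. Every feasible point of (Sdp-Nn), with or without biases, gives a feasible point of (Sdp-Deep) with the same predictions and objective.*

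*(b) For $x_i=i$ and $y_i=(-1)^i/2$, we have $P_1\ge\big((1-2\gamma)n-2\big)P_{\rm dnn}$.*

The proof is in Appendix D. Prakhya et al. observed approximation ratios of at least $76.9\%$ and rounded with a heuristic. By (b), no rounding to two-layer networks has a constant worst-case guarantee. By (a), their solutions can always be rounded to deep networks at the cost of a factor $1+\varepsilon$.

## 5 Related Works

**Convex optimization for neural network training.** Exact convex programs for ReLU networks have polynomial size when the data rank is fixed (Pilanci & Ergen, 2020; Sahiner et al., 2021). Their extensions to more layers also fix the widths of the subnetworks (Ergen & Pilanci, 2021). Exact SDPs are known for quadratic activations (Bartan & Pilanci, 2021).

For two-layer ReLU networks with weight decay, Wang & Pilanci (2023) prove hardness of approximation within about $1.006$ for margin-type losses, and give constant ratios for special datasets. Kim & Pilanci (2024) obtain ratio $O(\sqrt{\log n})$ for Gaussian data with $n$ proportional to $d$. Bach (2017, Section 6.1) noticed that a semidefinite relaxation of a single neuron imposes a Lipschitz condition. Learning over all Lipschitz functions is a classical convex problem (von Luxburg & Bousquet, 2004), but its solution is not a norm-constrained network.

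**Spectrally normalized networks.** Anil et al. (2019) and Neumayer et al. (2023) showed that spectrally normalized ReLU networks cannot represent the absolute value exactly, so a loss in Theorem 2 is to be expected. The closest results to ours are those of Goujon (2026) and Murari et al. (2026). Goujon proved that these networks are nevertheless dense in the vector-valued $1$-Lipschitz maps. Murari et al. proved density for several architectures, including MaxMin, by way of finite interpolation.

Combined with Kirszbraun's theorem, density yields the qualitative limit $P_L\to P_{\rm sdp}$, and we claim no novelty for it. Our contribution is a size bound in terms of $n$ and $\varepsilon$ alone, its optimal exponent, and the polynomial-time algorithm. The preprint *Depth Bounds for 1-Lipschitz Neural Networks* (2027) also studies depth under this constraint, for targets such as the absolute value.

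**Other related works.** Our proofs borrow several ideas.

- The splitting of pre-activations into complementary parts follows Brown et al. (2022) and Prakhya et al. (2025).
- The straight path between two distance matrices is the leapfrog construction of Alexander (1985).
- Lemma 1 uses ball growing (Awerbuch & Peleg, 1990; Linial & Saks, 1993) and the collapsing of short edges familiar from metric embeddings (Bartal, 1996).
- Lemma 4 uses the sign choice of Bang (1951).
- The form in Appendix C approximately satisfies the contraction property of Beurling & Deny (1958).
- Lemma 5 is a dense model statement, proved by duality as in Gowers (2010) and Reingold et al. (2008), with the sampling argument of Schapire et al. (1998).

## 6 Conclusions and Future Directions

Enough width turns two-layer training into a completely positive program. We showed that enough spectrally normalized depth turns it into a semidefinite program, which can be solved and rounded in polynomial time. The depth required is essentially linear in the sample size.

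**Limitations.** The inner layers are constrained in spectral norm, and we make no claim about weight decay on all layers. The construction uses unpenalized biases. The results concern the training objective and say nothing about test error. The networks are too deep to be practical for large $n$, which Theorem 3 shows is unavoidable in the worst case for small $\varepsilon$.

**Future work.** The optimal dependence on $\varepsilon$ remains open. Theorem 3 uses $O(\log n)$ outputs and a ratio close to one. Much smaller depth may suffice for a single output, or for a large constant ratio.

# Appendix

## A Proof of Theorem 2

Let $D$ be the matrix of squared distances of the $z_i$. If $z_i=z_j$ then $h_i=h_j$, so we may delete duplicates. We assume that at least two points remain, since otherwise the claim is trivial.

Fix a metric $\rho$ on $[n]$ with $\sqrt{D_{ij}}\le\rho(i,j)\le2\sqrt{D_{ij}}$. The slack is used only to make $\rho$ rational in Appendix B. Put $\ell=\lfloor\log_2n\rfloor+1$. Call $D'\in\mathcal{EDM}$ a *target* if $D'\le D$.

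For $r>0$, the *$r$-blocks* are the connected components of the graph that joins $i$ and $j$ when $\rho(i,j)\le r/n$.

**Lemma 1 (Partition of unity).** *For each $r>0$ there is a family $\Phi$ of functions $[n]\to[0,1]$ with sum $1$ such that:*

1. *each $\phi\in\Phi$ is constant on $r$-blocks, and its support has $\rho$-diameter at most $4\ell r$;*
2. *at most $\ell$ of the functions are nonzero at any point;*
3. *$\sum_{\phi\in\Phi}|\phi(i)-\phi(j)|\le4\ell\rho(i,j)/r$ for all $i,j$.*

*Proof.* Give length zero to the pairs with $\rho\le r/n$ and length $\rho$ to the others. Let $\rho_r$ be the resulting shortest-path pseudometric. It vanishes within blocks. Since a simple path has fewer than $n$ edges, $\rho-r\le\rho_r\le\rho$.

We cover $[n]$ by clusters, in rounds. At the start of a round, let $T$ be the set of uncovered points. Choose $a\in T$ and put $T_k=\{i\in T:\rho_r(a,i)\le2rk\}$. Take the least $k\ge0$ with $|T_{k+1}|\le2|T_k|$. Then $2^k\le n$, so $k\le\ell-1$. Declare $T_k$ a cluster, delete $T_{k+1}$ from $T$, and repeat until $T$ is empty.

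Each round covers at least half of the uncovered points, so there are at most $\ell$ rounds. Clusters from the same round are more than $2r$ apart in $\rho_r$.

For a cluster $S$, put $g_S(i)=(1-\rho_r(i,S)/r)_+$. Functions from the same round have disjoint supports, and $g=\sum_Sg_S\ge1$. Let $\Phi$ consist of the functions $g_S/g$. This gives property 2. Each support has $\rho$-diameter at most $4r(\ell-1)+2r+r$, which gives property 1. Finally, $\sum_S|g_S(i)-g_S(j)|\le2\ell\rho(i,j)/r$. Property 3 follows from the inequality $\big\|u/\|u\|_1-v/\|v\|_1\big\|_1\le2\|u-v\|_1/\|u\|_1$. ∎

The next lemma is the main step. It is the reason that no separation parameter appears in Theorem 2.

**Lemma 2 (Completely positive completion).** *There is an integer $\Lambda=O(\sqrt n\,\ell^4)$ with the following property. For every target $D'$, there are non-negative $A,B\in\mathbb R^{n\times K}$ with $K=O(n\ell^3)$ such that*
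$$
D-D'=BA^\top,\qquad A\odot B=0,\qquad\mathsf D(A)+\mathsf D(B)\le\Lambda D .
$$

*Proof.* The matrix $\Delta=D-D'$ is non-negative with zero diagonal. We have
$$
D_{ij}-D_{i'j}-D_{ij'}+D_{i'j'}=-2\langle z_i-z_{i'},z_j-z_{j'}\rangle,
$$
and likewise for $D'$. Hence
$$
|\Delta_{ij}-\Delta_{i'j}-\Delta_{ij'}+\Delta_{i'j'}|\le4\rho(i,i')\rho(j,j').\tag{1}
$$

*The factorization.* For $k\in\mathbb Z$, let $\Phi_k$ be the family of Lemma 1 at scale $r_k=2^k$. For $\phi\in\Phi_k$, define
$$
\Omega_\phi=\{i:\rho(i,\operatorname{supp}\phi)\le4\ell r_k\},\qquad m_\phi(j)=\min_{i\in\Omega_\phi}\Delta_{ij}.
$$
The set $\Omega_\phi$ has diameter at most $12\ell r_k$.

Let $F_k=\sum_{\phi\in\Phi_k}\phi\,m_\phi^\top$. If $12\ell r_k$ is smaller than the least distance, every $\Omega_\phi$ is a singleton and $F_k=\Delta$. If $4\ell r_k$ is at least the diameter, every $\Omega_\phi$ equals $[n]$ and $F_k=0$. Each family sums to one, so telescoping between these two scales gives
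$$
\Delta=\sum_k\ \sum_{\phi\in\Phi_{k-1},\ \phi'\in\Phi_k}\big(r_k\,\phi\odot\phi'\big)\Big(\frac{m_\phi-m_{\phi'}}{r_k}\Big)^{\!\top}.
$$
Discard the zero terms. The remaining left factors form the columns of $B$, and the right factors form those of $A$.

In a remaining term, the supports of $\phi$ and $\phi'$ share a point. All of $\Omega_\phi$ lies within $8\ell r_{k-1}=4\ell r_k$ of that point. Thus $\Omega_\phi\subseteq\Omega_{\phi'}$ and $m_\phi\ge m_{\phi'}$. So $A,B\ge0$, and the zero diagonal of $\Delta$ forces $A\odot B=0$.

*The number of columns.* Let $\nu_k$ be the number of $r_k$-blocks. It decreases from $n$ to $1$ as $k$ grows. In a remaining term at level $k$, both functions are constant on $r_{k-1}$-blocks, so their common support contains such a block $S$.

We have $\Omega_{\phi'}\ne S$, since otherwise $\Omega_\phi=\Omega_{\phi'}$ and the term vanishes. So some point outside $S$ is within $12\ell r_k$ of $S$. With $\tau=\lceil\log_2(12\ell n)\rceil$, it follows that $S$ is properly contained in an $r_{k+\tau}$-block.

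At most $2(\nu_{k-1}-\nu_{k+\tau})$ blocks $S$ have this property, and each accounts for at most $\ell^2$ pairs $(\phi,\phi')$. Summing over $k$ gives $K\le2\ell^2(\tau+1)n=O(n\ell^3)$.

*The size of $A$.* Consider a remaining term and fix $a\in\Omega_{\phi'}$. By (1), the function $j\mapsto\Delta_{ij}-\Delta_{aj}$ is $48\ell r_k$-Lipschitz for each $i\in\Omega_{\phi'}$. Both $m_\phi-\Delta_{a\cdot}$ and $m_{\phi'}-\Delta_{a\cdot}$ are minima of such functions. So each column of $A$ is $96\ell$-Lipschitz, and $\mathsf D(A)\le O(n\ell^5)D$.

*The size of $B$.* Fix $i\ne j$ and write $\rho=\rho(i,j)$. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. By Lemma 1,
$$
r_k\sum_{\phi,\phi'}|\phi(i)\phi'(i)-\phi(j)\phi'(j)|\le\min(2r_k,\,12\ell\rho).
$$
Level $k$ contributes at most the square of this to $\mathsf D(B)_{ij}$. It contributes nothing if $r_{k-1}\ge n\rho$, because $i$ and $j$ then share a block. The levels with $r_k\le\rho$ contribute $O(\rho^2)$ in total. At most $\ell+1$ other levels remain. Hence $\mathsf D(B)\le O(\ell^3)D$.

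To finish, replace $(A,B)$ by $(A/\lambda,\lambda B)$ with $\lambda=\lceil n^{1/4}\ell^{1/2}\rceil$. ∎

We now describe layers in terms of distance matrices. For $D_0,D_1\in\mathcal{EDM}$, write $D_0\to D_1$ if there are $E\in\mathcal{EDM}$ and a matrix $\Xi$ with $O(n\ell^3)$ columns such that
$$
D_0\trianglerighteq E+\mathsf D(\Xi)\qquad\text{and}\qquad E+\mathsf D(\sigma(\Xi))\trianglerighteq D_1 .
$$
Write $\to_L$ for a chain of $L$ such steps. Three observations will be used.

- **Chains are networks.** For each step, write $E=\mathsf D(F)$, where $F$ has at most $n$ columns and is translated so that $F\ge0$. Use $[F\ \,\Xi]$ as the pre-activations of a layer. Its activations are $[F\ \,\sigma(\Xi)]$. Fact 1 supplies the affine contractions before, between and after the layers.
- **Chains can be scaled, shifted and padded.** If $D_0\to_LD_1$, then $\lambda D_0+E'\to_L\lambda D_1+E'$ for all $\lambda>0$ and $E'\in\mathcal{EDM}$. Steps with $\Xi=0$ increase $L$ at will.
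- **Every ReLU step is a step for $|\cdot|$.** Replace $(E,\Xi)$ by $(E+\frac12\mathsf D(\Xi),\,\Xi/\sqrt2)$ and use $\frac12\mathsf D(\Xi)+\frac12\mathsf D(|\Xi|)=\mathsf D(\Xi_+)+\mathsf D(\Xi_-)$. Here $t_-=(-t)_+$.

**Lemma 3 (Gradual contraction).** *Let $D',A,B$ be as in Lemma 2, and put $R=\mathsf D(A)+\mathsf D(B)$. For every integer $s\ge1$,*
$$
D+\frac R{4s}\to_{s^2}D'\quad\text{for ReLU},\qquad D+\frac R{4s}\to_sD'\quad\text{for }|\cdot| .
$$

*Proof.* Since $A\odot B=0$ and $\Delta=BA^\top$ is symmetric, expanding the squares gives
$$
\mathsf D(A-\lambda B)=\mathsf D(A)+\lambda^2\mathsf D(B)+4\lambda\Delta\qquad(\lambda\in\mathbb R).\tag{2}
$$

For ReLU, let $\Xi=(A-B/s)/\sqrt{4s}$ and $\Theta=\Delta+\mathsf D(B)/(4s)$. Then $\Xi_+=A/\sqrt{4s}$, and (2) gives $\mathsf D(\Xi)=\mathsf D(\Xi_+)+\Theta/s^2$. For $0\le t\le s^2$, put
$$
E_t=D'+(1-t/s^2)\,\Theta,\qquad D_t=E_t+\mathsf D(\Xi_+).
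$$
Each $E_t$ is a convex combination of $D'$ and $D+\mathsf D(B)/(4s)$, so it lies in $\mathcal{EDM}$. Moreover, $D_t=E_{t+1}+\mathsf D(\Xi)$, so $D_t\to D_{t+1}$. Finally, $D_0=D+R/(4s)$ and $D_{s^2}\trianglerighteq D'$.

For $|\cdot|$, let $\Xi=(A-B)/\sqrt{8s}$. By (2), $\mathsf D(\Xi)=\mathsf D(|\Xi|)+\Delta/s$. The same argument applies to $E_t=D'+(1-t/s)\Delta$ and $D_t=E_t+\mathsf D(|\Xi|)$. Here $D+R/(4s)\trianglerighteq D_0$, because $R/(4s)=\mathsf D(\Xi)+\mathsf D(|\Xi|)$. ∎

**Lemma 4 (One crude layer).** *For every target $D'$, we have $16n^6D\to D'$.*

*Proof.* For each pair $e=(i,j)$ with $i<j$, let $u_e=(z_i-z_j)/\rho(i,j)$, so that $\frac12\le\|u_e\|\le1$. Choose signs $s_e$ and put $g=\sum_es_eu_e$. Then $\|g\|\le n^2/2$.

While some $e$ has $s_e\langle g,u_e\rangle<\frac12\|u_e\|^2$, flip $s_e$. Each flip increases $\|g\|^2$ by more than $2\|u_e\|^2\ge\frac12$, so the process stops after $O(n^4)$ flips. The numbers $t_i=2\langle g,z_i-z_1\rangle/n^2$ then satisfy
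$$
D\trianglerighteq\mathsf D(t),\qquad|t_i-t_j|\ge\frac{D_{ij}}{n^2\rho(i,j)}\ge\frac{\sqrt{D_{ij}}}{2n^2}.
$$

Relabel so that $t_1<\dots<t_n$, and put $\Xi_{ik}=t_i-t_k$ for $k<n$. Then $nD\trianglerighteq\mathsf D(\Xi)$.

Let $w_1,\dots,w_n$ realize $D'$. The piecewise linear interpolant of the pairs $(t_i,w_i)$ has slopes of norm at most $2n^2$. Hence $w_i=w_1+\sum_kc_k(t_i-t_k)_+$ with $\|c_k\|\le4n^2$. The matrix with columns $c_k$ has squared norm at most $16n^5$. By Fact 1, $16n^5\,\mathsf D(\Xi_+)\trianglerighteq D'$. The step with $E=0$ and the matrix $4n^{5/2}\Xi$ proves the claim. ∎

*Proof of Theorem 2.* Call $(L,\kappa)$ *achievable* if $\kappa D\to_LD'$ for every target $D'$. By Lemma 4, $(1,16n^6)$ is achievable.

Suppose that $(L,\kappa)$ is achievable, and let $D'$ be a target. By Lemma 2, the associated matrix $R/\Lambda$ is also a target, so $\kappa D\to_LR/\Lambda$. Multiply this chain by $\Lambda/(4s)$, add $D$, and apply Lemma 3:
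$$
\Big(1+\frac{\kappa\Lambda}{4s}\Big)D\ \to_L\ D+\frac R{4s}\ \to_{s^2}\ D'.
$$
Therefore $\big(L+s^2,\,1+\kappa\Lambda/(4s)\big)$ is achievable.

The choice $s=\Lambda$ replaces $\kappa$ by $1+\kappa/4$. After $O(\log n)$ such rounds, $\kappa\le2$. One more round with $s=\lceil\Lambda/\varepsilon\rceil$ gives $\kappa\le1+\varepsilon$. The total depth is
$$
O\big(\Lambda^2(\log n+\varepsilon^{-2})\big)=O(\varepsilon^{-2}n\log^9n).
$$
For $|\cdot|$, each round costs $s$ layers, for a total of $O(\varepsilon^{-1}\sqrt n\log^5n)$. Taking $D'$ to be the distance matrix of the $h_i$ completes the proof. ∎

## B Proof of Theorem 1

**Part (a).** Take a feasible network, and let $H$ be the matrix of its last hidden activations. The map from $Ux$ to $h^L$ is $1$-Lipschitz. So $M=U^\top U$, $G=HH^\top$, $Z=HV^\top$ and $N=VV^\top$, together with the output bias, are feasible for (Sdp-Deep) and have the same objective.

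Conversely, factor any feasible point as
$$
M=U_0^\top U_0,\qquad G=HH^\top,\qquad Z=HV_0^\top,\qquad N=V_0V_0^\top.\tag{3}
$$
The constraints say that $\|h_i-h_j\|\le\|z_i-z_j\|$ for $z_i=U_0x_i$. Take the network of Theorem 2. Precompose it with $\sqrt{1+\varepsilon}\,U_0$ and postcompose it with $h\mapsto V_0h+b$.

The result predicts $Z+\mathbf 1b^\top$. Multiplication by a contraction does not increase the Frobenius norm, so $\|U\|_F^2\le(1+\varepsilon)\operatorname{tr}M$ and $\|V\|_F^2\le\operatorname{tr}N$. This proves (a). The same argument applies to $|\cdot|$.

**Part (b).** We run this construction with $\varepsilon/2$ and check that finite precision suffices. Below, "poly" means polynomial in the input length and $1/\varepsilon$.

*Additive accuracy is enough.* If all labels are equal, a constant network is optimal. Otherwise, take $i,j$ with $y_i\ne y_j$. By (3), a feasible point with objective $P$ satisfies
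$$
\|y_i-y_j\|\le2\sqrt P+(P/\gamma)\|x_i-x_j\| .
$$
Hence $P_{\rm sdp}\ge2^{-\rm poly}$.

*Solving the SDP.* Identify the rows of $H$ that belong to equal inputs. Translate so that $h_1=0$, absorbing the shift into $b$, and remove the corresponding variables. The reduced program has the strictly feasible point $M=I$, $N=I$, $Z=0$, $b=0$, $G=2^{-\rm poly}I$. On points with objective at most $\|Y\|_F^2$, all variables are bounded by $2^{\rm poly}$.

The ellipsoid method minimizes a convex quadratic over a body with a separation oracle and known inner and outer balls, to accuracy $2^{-\rm poly}$, in polynomial time (Grötschel et al., 1988). Moving its output slightly toward the interior point makes it exactly feasible.

*Computing the chain.* The matrices $D$ and $D'$ are now rational. Choose a rational $0<r_*\le\min_{i\ne j}\sqrt{D_{ij}}$ of polynomial length, after deleting duplicates. Put $\rho(i,j)=r_*\lceil\sqrt{D_{ij}}/r_*\rceil$. This is a metric of the required kind.

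The constructions in Lemmas 1, 2 and 4 then use polynomially many scales and rational operations on distance matrices. The recursion passes from a target to the single new target $R/\Lambda$, and it uses the same families $\Phi_k$ in every round. The entries of $R$ are quadratic in those of the previous target. So the bit length of a common denominator at most doubles in each round, up to a fixed polynomial additive term. It remains polynomial after $O(\log n)$ rounds.

*Computing the weights.* Using $LDL^\top$ factorizations, every centered configuration in the chain has the form $F\Sigma^{1/2}$, with $F$ rational and $\Sigma$ a non-negative rational diagonal matrix. The factors in (3) can be chosen in the same way. By Fact 1, the transposed contractions have the form
$$
\Sigma^{1/2}F^\top(F\Sigma F^\top)^\dagger F'\Sigma'^{1/2}.
$$
Thus all weights and biases can be computed to accuracy $2^{-\rm poly}$. Shrink each inner matrix slightly before rounding it, so that its norm stays at most one. The inner layers are $1$-Lipschitz and all quantities are bounded by $2^{\rm poly}$. The errors therefore accumulate additively, and polynomially many bits suffice. ∎

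## C Proof of Theorem 3

Fix a small $\theta\in(0,1/2)$, put $C_0=10^7$, and define
$$
d=\lceil C_0\theta^{-2}\log n\rceil,\qquad J=\Big\lfloor\frac{\log n}{2\log(1/\theta)}\Big\rfloor,\qquad\zeta=\frac{\log^2n}{\sqrt n},\qquad\Gamma^2=\sum_{S\subseteq[d],\,|S|\le J}\theta^{2|S|}.
$$
Asymptotic notation refers to $n\to\infty$ with $\theta$ fixed. We have $\theta^{J+1}\le n^{-1/2}\le\theta^J$, and hence $\sum_{|S|\le J}\theta^{|S|}\le\sqrt n\,\Gamma^2$. Since $J\le\theta^2d$,
$$
\Gamma^2\le\sum_{j\le J}\frac{(\theta^2d)^j}{j!}\le\Big(\frac{e\theta^2d}J\Big)^J=n^{\omega+o(1)},\qquad\omega=\frac{\log\big(2eC_0\log(1/\theta)\big)}{2\log(1/\theta)}.
$$
Choose $\theta$ so small that $4\omega<\delta$.

Draw $X,Y\in\{\pm1\}^{n\times d}$ independently and uniformly. Let $\chi_S(x)=\prod_{k\in S}x_k$. For $v,w\in\mathbb R^n$, write
$$
\langle v,w\rangle_n=\frac1n\sum_iv_iw_i,\qquad\bar v=\langle v,\mathbf 1\rangle_n,\qquad v^\circ=v-\bar v\mathbf 1,\qquad\hat v(S)=\frac1n\sum_iv_i\chi_S(x_i).
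$$
The norm of $\langle\cdot,\cdot\rangle_n$ is $\|\cdot\|_n$. For a function $f$ on the cube, $\hat f$ and $\|f\|_{L^2}$ refer to the uniform measure $\mathbb P$. We denote the empirical measure of the $x_i$ by $\mathbb P_n$, and the columns of $Y$ by $y^k$.

Since $2^d=n^{O(1)}$, Hoeffding's inequality and a union bound show that the following hold with probability $1-o(1)$:

- **(E1)** $|\hat{\mathbf 1}(S)|\le\zeta$ for all $S\neq\emptyset$.
- **(E2)** $|\widehat{y^k}(S)|\le\zeta$ for all $k$ and $S$, and $|\langle y^k,y^l\rangle_n|\le\zeta$ for $k\ne l$.
- **(E3)** For all $i\ne j$, both $\|x_i-x_j\|^2$ and $\|y_i-y_j\|^2$ lie in $2d(1\pm\theta/1000)$.

We need one more event.

**Lemma 5 (Dense model).** *With probability $1-o(1)$, for every $p\in\mathbb R^n_+$ there is a function $f\ge0$ on the cube with*
$$
\|f\|_{L^2}\le5\|p\|_n\qquad\text{and}\qquad|\hat p(S)-\hat f(S)|\le\zeta\|p\|_n\quad\text{for all }S.
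$$

*Proof.* For a fixed subset $T$ of the cube, $\mathbb E\,e^{n\mathbb P_n(T)}\le e^{2n\mathbb P(T)}$. So $\mathbb P_n(T)\le2\mathbb P(T)+u/n$ with probability at least $1-e^{-u}$.

Let $\mathcal G_k$ be the set of averages of $k$ signed characters. There are at most $(k+2)2^{(d+1)k}\le e^{2dk}$ sets of the form $\{g>t\}$ with $g\in\mathcal G_k$. Taking $u=3dk$, we find that with probability $1-o(1)$,
$$
\mathbb P_n(g>t)\le2\mathbb P(g>t)+3dk/n\qquad\text{for all }k\ge1,\ g\in\mathcal G_k,\ t\in\mathbb R.\tag{4}
$$

Assume (4). Let $F$ satisfy $\sum_S|\hat F(S)|=1$, so that $|F|\le1$, and let $0<t\le1$. Sample $k=\lceil2t^{-2}\log n\rceil$ signed characters independently according to the coefficients of $F$, and let $g$ be their average. At each point of the cube, each of the events $g\ge F+t$ and $g\le F-t$ has probability at most $1/n$. Averaging (4) at level $2t$ over $g$ gives
$$
\mathbb P_n(F>3t)\le2\mathbb P(F>t)+(3dk+3)/n .
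$$
Multiply by $18t$ and integrate over $(0,1]$, using the trivial bound $1$ for $t\le n^{-1/2}$. This yields
$$
\|F_+\|_n^2\le18\|F_+\|_{L^2}^2+O(d\log^2n/n).
$$
The last term is $o(\zeta^2)$. By homogeneity, for large $n$ every $F$ satisfies
$$
\|F_+\|_n\le5\|F_+\|_{L^2}+\zeta\sum_S|\hat F(S)|.\tag{5}
$$

The right side of (5) is the support function, evaluated at $\hat F$, of the compact convex set
$$
\{\hat f+e:\ f\ge0,\ \|f\|_{L^2}\le5,\ \|e\|_\infty\le\zeta\}.
$$
If $p\ge0$ and $\|p\|_n=1$, then $\sum_S\hat p(S)\hat F(S)=\frac1n\sum_ip_iF(x_i)\le\|F_+\|_n$ for every $F$. By the separation theorem, $\hat p$ belongs to this set. ∎

Fix $X,Y$ for which (E1)–(E3) and Lemma 5 hold. Define the symmetric bilinear forms
$$
\mathcal A(v,w)=\sum_{|S|\le J}\theta^{|S|}\hat v(S)\hat w(S),\qquad Q(v,w)=\langle v^\circ,w^\circ\rangle_n-\frac1{104}\mathcal A(v^\circ,w^\circ).
$$
Write $Q(v)=Q(v,v)$, and put
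$$
\eta=36\,\zeta^2\sqrt n\,\Gamma^2,\qquad\mu=\eta^2/\zeta .
$$
Then $\zeta\le\eta\le\mu\le n^{-1/2+2\omega+o(1)}=o(1)$.

**Lemma 6 (One layer barely increases $Q$).** *For large $n$ and all $v\in\mathbb R^n$,*
$$
\tfrac12\|v^\circ\|_n^2\le Q(v)\le\|v^\circ\|_n^2,\qquad Q(v_+)\le\frac{Q(v)}{1-\mu^2},\qquad Q(|v|)\le\frac{1+\mu}{1-\mu}\,Q(v).
$$

*Proof.* *Bounds on $\mathcal A$.* Let $p,q\ge0$ satisfy $\|p\|_n=\|q\|_n=1$, and let $f,g$ be their models from Lemma 5. The full sum $\sum_S\theta^{|S|}\hat f(S)\hat g(S)$ equals $\mathbb E f(x)g(x')$ for $\theta$-correlated points $x,x'$ of the cube. It therefore lies in $[0,25]$. By Cauchy–Schwarz, it differs from $\mathcal A(p,q)$ by at most
$$
25\theta^{J+1}+10\zeta\Gamma+\zeta^2\sqrt n\,\Gamma^2\le\eta .
$$
Thus
$$
-\eta\|p\|_n\|q\|_n\le\mathcal A(p,q)\le26\|p\|_n\|q\|_n\qquad(p,q\ge0).\tag{6}
$$
Since $\mathcal A$ is positive semidefinite, $\mathcal A(v,v)\le2\mathcal A(v_+,v_+)+2\mathcal A(v_-,v_-)\le52\|v\|_n^2$. This proves the first claim.

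For $w\ge0$, Lemma 5 also gives
$$
\sum_{|S|\le J}\theta^{|S|}|\hat w(S)|\le(5\Gamma+\zeta\sqrt n\,\Gamma^2)\|w\|_n\le(\eta/\zeta)\|w\|_n.\tag{7}
$$
Together with (E1), this implies
$$
|\mathcal A(\mathbf 1,w)-\bar w|\le\eta\|w\|_n\qquad(w\ge0).\tag{8}
$$

*Vectors with disjoint supports.* We claim that
$$
Q(p,q)\le\mu\sqrt{Q(p)Q(q)}\qquad\text{whenever }p,q\ge0\text{ and }p\odot q=0.\tag{9}
$$
By symmetry, assume that $p$ has at most $n/2$ nonzero entries. Then $\|p\|_n^2\le2\|p^\circ\|_n^2$. The claim is trivial if $p=0$ or $q^\circ=0$, so normalize $\|p\|_n=\|q^\circ\|_n=1$. Then $Q(p)Q(q)\ge1/8$.

Put $w=q^\circ$, and note that $0\le w_-\le\bar q\mathbf 1$. We have $\langle p^\circ,w\rangle_n=-\bar p\bar q$. Since $\bar w=0$ and $\bar p\le1$, (6) and (8) give
$$
-\mathcal A(p^\circ,w)=\mathcal A(p,w_-)-\mathcal A(p,w_+)+\bar p\,\mathcal A(\mathbf 1,w)\le\mathcal A(p,w_-)+3\eta .
$$

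If $\bar p\ge\eta$, then (6) and (8) give
$$
\mathcal A(p,w_-)=\bar q\,\mathcal A(p,\mathbf 1)-\mathcal A(p,\bar q\mathbf 1-w_-)\le\bar q(\bar p+\eta)+\eta\bar q\le3\bar p\bar q .
$$
If $\bar p<\eta$, then $|\hat p(S)|\le\bar p<\eta$ for all $S$, and (7) gives $\mathcal A(p,w_-)\le\eta^2/\zeta=\mu$.

In both cases,
$$
Q(p,q)\le-\bar p\bar q+\frac{3\bar p\bar q+\mu+3\eta}{104}\le\frac\mu{26},
$$
which proves (9).

*Conclusion.* Apply (9) to $p=v_+$ and $q=v_-$. Then
$$
Q(v)\ge Q(p)+Q(q)-2\mu\sqrt{Q(p)Q(q)}\ge(1-\mu^2)Q(p).
$$
Similarly, $Q(v)\ge(1-\mu)(Q(p)+Q(q))$ and $Q(|v|)\le(1+\mu)(Q(p)+Q(q))$. ∎

*Proof of Theorem 3.* By (E3), $\|y_i-y_j\|\le\lambda\|x_i-x_j\|$ with $\lambda=1+\theta/500$. Taking $U_0=V_0=\sqrt\lambda\,I$, $H=Y/\sqrt\lambda$ and $b=0$ in (3) gives $P_{\rm sdp}\le\lambda\gamma d$.

Now consider a feasible network of the stated depth and of any width. For a matrix $H$, let $Q(H)$ be the sum of $Q$ over its columns. The form $Q$ is positive semidefinite and vanishes on constants. Hence $Q(HW^\top+\mathbf 1b^\top)\le Q(H)$ whenever $\|W\|\le1$.

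By (E1), the empirical covariance $\Sigma$ of the $x_i$ satisfies $\|\Sigma-I\|=o(1)$. For $v=(Xu)^\circ$, we have $\|v\|_n^2=u^\top\Sigma u$ and $\hat v(\{k\})=(\Sigma u)_k$. Therefore
$$
Q(Xu)\le u^\top\Sigma u-\frac\theta{104}\|\Sigma u\|^2\le\Big(1-\frac\theta{104}+o(1)\Big)\|u\|^2 .
$$
Our choice of $\theta$ ensures that $L\mu^2=o(1)$ for ReLU and $L\mu=o(1)$ for $|\cdot|$. By Lemma 6, the matrix $H$ of last hidden activations satisfies
$$
Q(H)\le\big(1-\theta/104+o(1)\big)\|U\|_F^2.\tag{10}
$$

Let $\psi^k$ be the columns of $\psi(X)$, and let $H_j$ and $V_j$ be the columns of $H$ and $V$. By (E2), $Q(Yv)\le(1+o(1))\|v\|^2$ for every $v$. By Cauchy–Schwarz,
$$
\sum_kQ(\psi^k,y^k)=\sum_jQ(H_j,YV_j)\le(1+o(1))\sqrt{Q(H)}\,\|V\|_F.\tag{11}
$$

By (E2) again, all coefficients of $(y^k)^\circ$ are at most $2\zeta$ in absolute value. Thus $Q(y^k)\ge1-\zeta^2-\eta=1-o(1)$.

We may assume that the objective is at most $2\gamma d$, since otherwise the bound below already holds. Then $\|\psi(X)-Y\|_F^2\le2d$, so the left side of (11) is at least
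$$
(1-o(1))d-\sqrt{2d/n}\,\sqrt d=(1-o(1))d .
$$
Combining this with (10) and (11) gives $\|U\|_F\|V\|_F\ge(1+\theta/208-o(1))\,d$.

The objective is at least $\gamma\|U\|_F\|V\|_F$. Hence, for large $n$,
$$
P_L\ge(1+\theta/210)\gamma d>\lambda^2\gamma d\ge\lambda P_{\rm sdp}.
$$
The theorem holds with $\varepsilon=\theta/500$. ∎

## D Proof of Theorem 4

**Part (a).** Every feasible point of (Sdp-Nn) satisfies
$$
\|U(x_i-x_j)\|^2=\|\alpha_i-\alpha_j\|^2+\|\beta_i-\beta_j\|^2+2\langle\alpha_i,\beta_j\rangle+2\langle\alpha_j,\beta_i\rangle\ge\|\alpha_i-\alpha_j\|^2 .
$$
Taking $h_i=\alpha_i$, $U_0=U$ and $V_0=V$ in (3) gives a feasible point of (Sdp-Deep) with the same predictions and objective.

Conversely, start from (3). Fix $\lambda>1$ and put $z_i=\lambda U_0x_i$. For each pair, either $\|h_i-h_j\|<\|z_i-z_j\|$, or both distances vanish. For large $r$, define
$$
\tilde z_i=(z_i,\ r),\qquad\tilde h_i=\Big(h_i,\ \sqrt{r^2+\|z_i\|^2-\|h_i\|^2}\Big).
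$$
These two vectors have equal norms, and the last coordinate of $\tilde h_i$ is $r+O(1/r)$. For large $r$, it follows that $\|\tilde h_i-\tilde h_j\|\le\|\tilde z_i-\tilde z_j\|$. Therefore $\langle\tilde h_i,\tilde h_j\rangle\ge\langle\tilde z_i,\tilde z_j\rangle\ge0$.

The vectors
$$
\alpha_i=(\tilde z_i,\tilde h_i)/\sqrt2,\qquad\beta_i=(-\tilde z_i,\tilde h_i)/\sqrt2
$$
now satisfy all the inner product constraints. Their difference is affine in $x_i$, with linear part $\sqrt2\lambda U_0$. Applying $\sqrt2V_0$ to the $h$-coordinates of $\alpha_i$ reproduces the predictions. The objective grows by a factor of at most $2\lambda^2$, and we let $\lambda\downarrow1$.

**Part (b).** The choice $U_0=V_0=1$, $h_i=y_i$ gives $P_{\rm sdp}\le\gamma$, so $P_{\rm dnn}\le2\gamma$.

For $w\in\mathbb R^n$, let $T(w)=\sum_{i=2}^{n-1}|w_{i+1}-2w_i+w_{i-1}|$. This is a seminorm with $T(w)\le4\sqrt n\,\|w\|$ and $T(Y)=2(n-2)$.

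The second differences of a neuron $i\mapsto(ui+b)_+$ are non-negative and sum to at most $|u|$. A two-layer network with residual norm $t$ therefore satisfies
$$
\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)\ge\sum_j|u_jv_j|\ge T(\psi(X))\ge2(n-2)-4\sqrt n\,t .
$$
Its objective is at least
$$
t^2-4\gamma\sqrt n\,t+2\gamma(n-2)\ge2\gamma\big((1-2\gamma)n-2\big).
$$
Together with $0\le P_{\rm dnn}\le2\gamma$ and $P_1\ge0$, this proves the claim. ∎
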